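\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\st}{\operatorname{s.t.}}

\begin{document}

\title{Lossless Convexification along Every Edge for Piecewise Linear Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless convexification (LCvx) replaces a lower bound on the control norm by convex constraints without changing the optimal control. For piecewise linear controls, the bound must hold along each edge of the time grid. The existing guarantee, due to Kiami, allows $2n_x+2$ violated edges, where $n_x$ is the state dimension. It needs logarithmically many solver calls, perturbed dynamics and an inactive rate constraint, and it does not compare the cost with the nonconvex optimum.

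We give an algorithm that violates no edge and makes at most three solver calls. Its first call solves a new convex relaxation, which yields a global minimizer of the nonconvex piecewise linear problem under explicit conditions that can be checked on any grid. If the input matrix has rank at least two, these conditions hold on all fine grids for almost all data outside the long-horizon case. For every controllable, strictly feasible problem with at least two inputs, degenerate or not, the algorithm succeeds once the number $N$ of edges is large. Its cost is then within $O(N^{-4/3})$ of the continuous-time optimum, and we show that no method can improve this exponent.
\end{abstract}

\section{Introduction}
Consider the linear system
$$\dot x(t)=A_cx(t)+B_cu(t)$$
with state $x(t)\in\R^{n_x}$ and control $u(t)\in\R^{n_u}$ on a fixed horizon $[0,t_f]$. An engine that cannot be shut down confines the Euclidean norm of the control to an interval $[\rho_{\min},\rho_{\max}]$ \cite{ploen}. We abbreviate this interval to $[\rho,R]$, where $0<\rho<R$, and study the following nonconvex problem.
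\begin{problem}\label{p:orig}
\begin{align*}
\min_{x,u}\quad & m(x(t_f))+\int_0^{t_f}l(\|u(t)\|)\,dt\\
\st\quad & \dot x=A_cx+B_cu,\quad \rho\le\|u(t)\|\le R\\
& x(0)=x_{\rm init},\quad G(x(t_f))=0
\end{align*}
\end{problem}
\noindent Here $m:\R^{n_x}\to\R$ is convex, $l:[0,\infty)\to\R$ is convex, nondecreasing and $C^1$, and $G$ is affine. LCvx \cite{ploen,blackmore} passes to a convex relaxation, which has the same solutions under controllability and transversality conditions.
\begin{problem}\label{p:relax}
\begin{align*}
\min_{x,u,\sigma}\quad & m(x(t_f))+\int_0^{t_f}l(\sigma(t))\,dt\\
\st\quad & \dot x=A_cx+B_cu,\quad \|u\|\le\sigma,\quad \rho\le\sigma\le R\\
& x(0)=x_{\rm init},\quad G(x(t_f))=0
\end{align*}
\end{problem}
\noindent Its value $J^*$ is always a lower bound for that of Problem \ref{p:orig}.

For computation, we restrict the control to be continuous and piecewise linear.
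\begin{definition}
Let $h=t_f/N$. Vertex $i$ is the time $t_i=(i-1)h$, for $1\le i\le N+1$, and edge $j$ is $[t_j,t_{j+1}]$, for $1\le j\le N$. A sequence $(u_i)$ defines the control $u(t)=\sum_i\varphi_i(t)u_i$, where the $\varphi_i$ are the piecewise linear hat functions. LCvx holds along an edge if $\rho\le\|u(t)\|\le R$ at all of its points.
\end{definition}
Put $b_0=e^{A_ct_f}x_{\rm init}$, $\Phi(t)=e^{A_c(t_f-t)}B_c$, and
$$w_i=\int\varphi_i,\quad K_i=\frac1{w_i}\int\varphi_i\Phi,\quad \E u=\sum_iw_iK_iu_i.$$
Thus $w_1=w_{N+1}=h/2$, the other weights equal $h$, and the final state is exactly $b_0+\E u$. With the trapezoidal rule for the running cost, the problem we want to solve is the following.
\begin{problem}\label{p:foh}
\begin{align*}
\min_{\xi,u}\quad & m(\xi)+\sum_iw_il(\|u_i\|)\\
\st\quad & \xi=b_0+\E u,\quad G(\xi)=0\\
& \text{LCvx holds along every edge}
\end{align*}
\end{problem}
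\noindent We denote its value by $J_N$. By convexity, the trapezoidal cost is at least the integral cost, so $J_N\ge J^*$.

For piecewise constant controls, Luo et al.\ \cite{luo} prove that, in the normal case and after a random perturbation of the dynamics, the discretized relaxation violates the norm bound at no more than $n_x-1$ grid points. Later work for such controls treats pointing constraints \cite{pointing} and state constraints between grid points \cite{upadhyay}.

The closest result to ours is that of Kiami \cite[Theorem 2]{kiami} for piecewise linear controls. That method raises the lower bound to $\tilde\rho$, adds the rate constraint
\begin{equation}\label{eq:kiami}
\|u_{j+1}-u_j\|\le2\sqrt{\tilde\rho^2-\rho^2},
\end{equation}
and searches over $\tilde\rho$ to accuracy $\varepsilon$. It violates at most $2n_x+2$ edges after $O(\log((R-\rho)/\varepsilon))$ solver calls. Three gaps remain:
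\begin{enumerate}
\item The output need not be feasible for Problem \ref{p:foh}. Some edges may be violated, and the dynamics are perturbed.
\item The added constraints exclude admissible controls, so even a feasible output need not be optimal.
\item The proof assumes a range of $\tilde\rho$ in which \eqref{eq:kiami} is inactive and the terminal multiplier is nonzero.
\end{enumerate}

This paper addresses all three. Section II gives a relaxation of Problem \ref{p:foh} itself, with conditions under which one solve finds a global minimizer. These conditions apply for every $N$. Section III proves our main result, Theorem \ref{t:main}: on fine grids, three calls always suffice to satisfy every edge, and one call gives the exact optimum for regular problems. Section IV shows that our cost bound is sharp and that \eqref{eq:kiami} can cost order $1/N$. As in \cite{kiami}, a solver call means an exact solution of a convex program. On a fixed coarse grid, our conditions differ from those of \cite{kiami}, and we do not claim that either set implies the other.

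\section{Lossless Convexification at Every Vertex}
In this section we build a relaxation in which equality $\|u_i\|=\sigma_i$ at the vertices already implies LCvx along the edges. We then give conditions for this equality. The grid is arbitrary, and controllability is not needed.

We start from an elementary fact: a segment misses a ball exactly when it is no longer than the sum of the tangent lengths from its endpoints. An equivalent matrix inequality appears in \cite[Corollary 2]{graesdal}.
\begin{lemma}\label{l:edge}
Let $\|u\|,\|v\|\ge\rho$. The segment $[u,v]$ misses the open ball of radius $\rho$ about the origin if and only if
$$\|v-u\|\le\sqrt{\|u\|^2-\rho^2}+\sqrt{\|v\|^2-\rho^2}.$$
\end{lemma}
\begin{proof}
Call the two roots $\tau$ and $\tau'$. For $0<s<1$,
$$\frac{\|(1-s)u+sv\|^2-\rho^2}{s(1-s)}=\frac{\tau^2}{s}+\frac{\tau'^2}{1-s}-\|v-u\|^2.$$
The infimum of the right side is $(\tau+\tau')^2-\|v-u\|^2$.
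\end{proof}

The function $\sqrt{\sigma^2-\rho^2}$ is concave. Hence the usual substitution of $\sigma_i$ for $\|u_i\|$ convexifies the edge condition as well, using only second-order cone constraints.
\begin{problem}\label{p:soc}
\begin{align}
\min_{\xi,u,\sigma,\tau}\quad & m(\xi)+\sum_iw_il(\sigma_i)\notag\\
\st\quad & \xi=b_0+\E u,\quad G(\xi)=0\notag\\
& \|u_i\|\le\sigma_i,\quad \sqrt{\rho^2+\tau_i^2}\le\sigma_i\le R\label{eq:vertex}\\
& \|u_{j+1}-u_j\|\le\tau_j+\tau_{j+1}\label{eq:edge}
\end{align}
\end{problem}

\begin{definition}
A solution is tight if $\|u_i\|=\sigma_i$ for all $i$. A relaxation is lossless if it has a solution and all its solutions are tight.
\end{definition}

\begin{proposition}\label{pr:relax}
The value of Problem \ref{p:soc} is at most $J_N$, and every tight solution is a global minimizer of Problem \ref{p:foh}.
\end{proposition}
\begin{proof}
Given a feasible point of Problem \ref{p:foh}, set $\sigma_i=\|u_i\|$ and $\tau_i=\sqrt{\sigma_i^2-\rho^2}$. Lemma \ref{l:edge} gives \eqref{eq:edge}, and the cost is unchanged. Conversely, a tight solution obeys the lower bound along each edge by Lemma \ref{l:edge}, and the upper bound by convexity. So it is feasible for Problem \ref{p:foh}, with cost at most $J_N$.
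\end{proof}

Freezing every $\tau_i$ at $\sqrt{\tilde\rho^2-\rho^2}$ turns Problem \ref{p:soc} into the program of \cite{kiami} with unperturbed dynamics. A tight solution therefore costs no more than the value of that program, for any $\tilde\rho$.

Our conditions for tightness use the dual solution.
\begin{definition}
For any relaxation in this paper, let $V(b)$ be its value when $b_0$ is replaced by $b$. This function is convex. If $V(b_0)$ is finite, a multiplier is a vector $\eta\in-\partial V(b_0)$. Its primer \cite{lawden} is $p(t)=\Phi(t)^\top\eta$ in continuous time, and $p_i=K_i^\top\eta$ on the grid.
\end{definition}
A multiplier is thus an optimal dual variable for the equation defining $\xi$. To make this explicit, let
$$\Lag_\eta=\sum_iw_i\big(l(\sigma_i)-p_i^\top u_i\big),$$
or the corresponding integral for Problem \ref{p:relax}. Then $\inf_b\{V(b)+\eta^\top(b-b_0)\}$ equals
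\begin{equation}\label{eq:dual}
\inf_{G(\xi)=0}\{m(\xi)+\eta^\top(\xi-b_0)\}+\inf\Lag_\eta,
\end{equation}
where the last infimum is subject only to the inequality constraints. The number \eqref{eq:dual} is at most $V(b_0)$, with equality exactly for multipliers. If $\eta$ is a multiplier, every solution consequently minimizes $\Lag_\eta$ under the inequality constraints.

\begin{theorem}\label{t:soc}
Let Problem \ref{p:soc} have a multiplier with $\gamma=\min_i\|p_i\|>0$. Put $e_i=p_i/\|p_i\|$ and $\theta=\max_j\|e_{j+1}-e_j\|$. If
\begin{equation}\label{eq:crit}
\theta<\sqrt{1-\rho^2/R^2}\quad\text{and}\quad4\,l'(R)\,\theta<\gamma,
\end{equation}
then Problem \ref{p:soc} is lossless.
\end{theorem}
\begin{proof}
Let $\Lambda=h\gamma/4$, and minimize
\begin{equation}\label{eq:pen}
\Lag_\eta+\Lambda\sum_j\big(\|u_{j+1}-u_j\|-\tau_j-\tau_{j+1}\big)_+
\end{equation}
subject to \eqref{eq:vertex} alone. We show that every minimizer is tight and satisfies \eqref{eq:edge}. The minimum of \eqref{eq:pen} then equals that of $\Lag_\eta$ under \eqref{eq:vertex}--\eqref{eq:edge}. So every solution of Problem \ref{p:soc} minimizes \eqref{eq:pen} and is tight.

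\emph{Tightness.} The $j$th penalty is the maximum of
$$\nu_j^\top(u_{j+1}-u_j)-\lambda_j(\tau_j+\tau_{j+1})$$
over $\|\nu_j\|\le\lambda_j\le\Lambda$. By the minimax theorem, any minimizer of \eqref{eq:pen} forms a saddle point with some $(\nu,\lambda)$. Set $\nu_j=0$ and $\lambda_j=0$ for $j=0,N+1$. Then $(u_i,\sigma_i,\tau_i)$ minimizes
\begin{equation}\label{eq:local}
w_il(\sigma_i)-q_i^\top u_i-(\lambda_{i-1}+\lambda_i)\tau_i
\end{equation}
under \eqref{eq:vertex}, where $q_i=w_ip_i-\nu_{i-1}+\nu_i$. We have $w_i\|p_i\|\ge4\Lambda$ at interior vertices. At the two end vertices, where only one $\nu_j$ occurs, $w_i\|p_i\|\ge2\Lambda$. Hence
\begin{equation}\label{eq:q}
\|q_i\|\ge\tfrac12w_i\|p_i\|>0,\qquad u_i=\sigma_iq_i/\|q_i\|.
\end{equation}

\emph{The edges.} Suppose $D=\|u_{j+1}-u_j\|>\tau_j+\tau_{j+1}$. Then $\lambda_j=\Lambda$, so \eqref{eq:local} forces $\tau_i=\sqrt{\sigma_i^2-\rho^2}$ for $i=j,j+1$. Thus $D>0$, and $\nu_j=\Lambda n$ with $n=(u_{j+1}-u_j)/D$. By tightness,
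$$n^\top u_j=\frac{\tau_{j+1}^2-\tau_j^2-D^2}{2D}\le-\tau_j,$$
because $\tau_{j+1}<D-\tau_j$. Likewise $n^\top u_{j+1}\ge\tau_{j+1}$. Since $\|\nu_{j\pm1}\|\le\Lambda=n^\top\nu_j$, we obtain
\begin{align*}
w_jn^\top p_j&\le n^\top q_j\le-\|q_j\|\tau_j/\sigma_j,\\
w_{j+1}n^\top p_{j+1}&\ge n^\top q_{j+1}\ge\|q_{j+1}\|\tau_{j+1}/\sigma_{j+1}.
\end{align*}
Together with \eqref{eq:q}, this gives
$$\theta\ge n^\top(e_{j+1}-e_j)\ge\frac12\Big(\frac{\tau_j}{\sigma_j}+\frac{\tau_{j+1}}{\sigma_{j+1}}\Big).$$
So $\tau_i/\sigma_i\le\theta$ for some $i\in\{j,j+1\}$, and the first condition in \eqref{eq:crit} implies $\sigma_i<R$. By \eqref{eq:local}, $\sigma_i$ minimizes
$$w_il(\sigma)-\|q_i\|\sigma-(\lambda_{i-1}+\lambda_i)\sqrt{\sigma^2-\rho^2}$$
on $[\rho,R]$. The right derivative at $\sigma_i$ is nonnegative. Hence $\tau_i>0$ and $\Lambda\sigma_i/\tau_i\le hl'(R)$. It follows that $\gamma\le4l'(R)\theta$, contradicting \eqref{eq:crit}.
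\end{proof}

Theorem \ref{t:soc} allows the edge constraints to be active. It also allows the control norm to jump between $\rho$ and $R$ from one vertex to the next.

If $y\mapsto l(\sqrt y)$ is convex on $[\rho^2,R^2]$, as for $l(\sigma)=\sigma^2$, we can dispense with the bound on $\theta$. We apply to the control path a semidefinite lifting of the kind that Graesdal et al.\ \cite{graesdal} use for obstacle avoidance, and which they interpret as planning in a space of higher dimension.
\begin{problem}\label{p:sdp}
\begin{align*}
\min_{\xi,u,y,a,a'}\quad & m(\xi)+\sum_iw_il(\sqrt{y_i})\\
\st\quad & \xi=b_0+\E u,\quad G(\xi)=0\\
& y_i\le R^2,\quad a_j+a_j'\ge\rho^2\\
& \begin{bmatrix}I&u_j&u_{j+1}\\u_j^\top&y_j&a_j\\u_{j+1}^\top&a_j&y_{j+1}\end{bmatrix}\succeq0\\
& \begin{bmatrix}y_j-\rho^2&a_j'\\a_j'&y_{j+1}-\rho^2\end{bmatrix}\succeq0
\end{align*}
\end{problem}
\noindent For this problem we write $\sigma_i=\sqrt{y_i}$.

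\begin{theorem}\label{t:sdp}
Let $l(\sqrt y)$ be convex. Proposition \ref{pr:relax} also holds for Problem \ref{p:sdp}. This problem is lossless if Problem \ref{p:soc} is. It is also lossless whenever it has a multiplier with
$$0\notin\operatorname{conv}\{p_1,\dots,p_{N+1}\}.$$
\end{theorem}
\begin{proof}
Put $z_i=\sqrt{y_i-\|u_i\|^2}$, $\tau_i=\sqrt{y_i-\rho^2}$ and $U_i=(u_i,z_i)\in\R^{n_u+1}$. By Schur complements, the largest admissible $a_j$ and $a_j'$ are $U_j^\top U_{j+1}$ and $\tau_j\tau_{j+1}$. Their sum is at least $\rho^2$ exactly when
$$\|U_{j+1}-U_j\|\le\tau_j+\tau_{j+1}.$$
By Lemma \ref{l:edge}, the inequality constraints therefore describe sequences $U_i$ that satisfy LCvx along every edge in $\R^{n_u+1}$, with $y_i=\|U_i\|^2$. We may allow $z_i$ of either sign, since passing to $|z_i|$ preserves norms and does not increase distances.

Feasible points of Problem \ref{p:foh} thus give feasible points of Problem \ref{p:sdp}, and these give feasible points of Problem \ref{p:soc}, always at the same cost. This proves the first two claims.

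For the last, take a solution and a unit vector $v\in\R^{n_u}$. Rotate all the $U_i$ by one angle in the plane spanned by $(v,0)$ and $(0,1)$. This preserves the inequality constraints and each $y_i$. At angle zero, the derivative of $u_i$ is $z_iv$. Since the solution minimizes $\Lag_\eta$, we get $\sum_iw_iz_ip_i^\top v=0$. As $v$ is arbitrary, $\sum_iw_iz_ip_i=0$. All $z_i$ are nonnegative, so the hypothesis forces $z=0$.
\end{proof}

For a double integrator, $\Phi$ is affine and all $p_i$ lie on the segment $[p_1,p_{N+1}]$. With quadratic running cost, as in the example of \cite{kiami}, one solve is therefore exact on every grid for which this segment misses the origin.

\section{Lossless Convexification along Every Edge}
We now show that \eqref{eq:crit} typically holds on fine grids, and that two further calls handle all remaining cases.
\begin{assumption}\label{a:main}
We assume that:
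\begin{enumerate}
\item $n_u\ge2$;
\item $(A_c,B_c)$ is controllable;
\item some measurable control with $\operatorname{ess\,sup}\|u(t)\|<R$ steers $x_{\rm init}$ to $\{G=0\}$.
\end{enumerate}
\end{assumption}
Parts 2 and 3 follow from the first two parts of \cite[Assumption 1]{kiami}. The control in part 3 need not obey the lower bound. Part 1 excludes only an easy case: a continuous admissible scalar control cannot change sign, so for $n_u=1$ Problem \ref{p:foh} splits into two convex programs.

Throughout, $c,C>0$ denote constants that depend only on the data of Problem \ref{p:orig} and may change between occurrences. The threshold in ``for large $N$'' also depends only on these data. The \emph{vertex relaxation} is Problem \ref{p:soc} without \eqref{eq:edge}, and $J_N^{\rm v}$ is its value.

\begin{lemma}\label{l:disc}
For large $N$, the following hold.
\begin{enumerate}
\item $\|K_i-\Phi(t_i)\|\le Ch$, and $W=\sum_iw_iK_iK_i^\top$ is invertible. The sequence $(\E^+r)_i=K_i^\top W^{-1}r$ satisfies $\E\E^+r=r$ and $\|(\E^+r)_i\|\le C\|r\|$.
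\item Let $u^\circ$ solve
\begin{equation}\label{eq:slater}
\min_u\ \max_i\|u_i\|\quad\st\quad G(b_0+\E u)=0,
\end{equation}
and put $\sigma^\circ=\frac12(R+\max\{\rho,\max_i\|u_i^\circ\|\})$. Then $\rho+c\le\sigma^\circ\le R-c$ and $\|u_i^\circ\|\le\sigma^\circ-c$.
\item $J^*\le J_N^{\rm v}\le J^*+Ch^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because $\Phi$ is smooth and $W\to\int\Phi\Phi^\top\succ0$.

At interior vertices, symmetry of $\varphi_i$ gives $K_i=\Phi(t_i)+O(h^2)$. Hence $\|\sum_i\varphi_iK_i-\Phi\|_{L^1}\le Ch^2$. For a measurable control with $\|u\|\le R$, the averages $\bar u_i=w_i^{-1}\int\varphi_iu$ thus satisfy $\|\E\bar u-\int\Phi u\|\le Ch^2$. By part 1, changing each $\bar u_i$ by at most $Ch^2$ restores the final state of $u$ exactly. Applied to Assumption \ref{a:main}.3, this proves part 2.

Apply the same construction to a feasible pair $(u,\sigma)$ of Problem \ref{p:relax} with cost at most $J^*+h^2$, and average $\sigma$ too. Jensen's inequality gives $\sum_iw_il(\bar\sigma_i)\le\int l(\sigma)$. The constraints $\|u_i\|\le\bar\sigma_i$ fail by at most $Ch^2$. Mixing in $(u^\circ,\sigma^\circ)$ with weight $O(h^2)$ restores them and adds $O(h^2)$ to the cost. Finally, linear interpolation of $(u_i,\sigma_i)$ shows that $J^*\le J_N^{\rm v}$.
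\end{proof}

When Problem \ref{p:soc} is not lossless, we need a relaxed solution whose direction has bounded variation. A small change of the objective provides one, even if the original multiplier is zero. Small modifications that force a relaxation to be exact are also used in \cite{yang}. Fix a unit vector $\ee\in\R^{n_u}$, and let $\alpha=\|A_c\|+1$.
\begin{problem}\label{p:tilt}
Solve the vertex relaxation with the term $-h^2\sum_iw_ie^{\alpha t_i}\ee^\top u_i$ added to its objective.
\end{problem}

\begin{lemma}\label{l:bv}
For large $N$, every solution of Problem \ref{p:tilt} has cost at most $J^*+Ch^2$ in the vertex relaxation. All but $C$ of the vectors $d_i=u_i/\sigma_i$ have unit length, and $\sum_j\|d_{j+1}-d_j\|\le C$.
\end{lemma}
\begin{proof}
The added term is $O(h^2)$, which gives the cost bound. By Lemma \ref{l:disc}, the value function is finite near $b_0$, so a multiplier $\eta$ exists. For $2\le i\le N$ we have $K_i=P_h\Phi(t_i)$, where $P_h=\int_{-1}^1(1-|s|)e^{-A_chs}ds$. Put
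$$q(t)=\Phi(t)^\top P_h^\top\eta+h^2e^{\alpha t}\ee.$$
Minimizing the Lagrangian gives $d_i=q(t_i)/\|q(t_i)\|$ at every interior vertex with $q(t_i)\ne0$. Since $\alpha$ is not an eigenvalue of $-A_c$, we have $q\not\equiv0$.

The functions $\|q\|^2$ and $\dot q_k\|q\|^2-q_kq^\top\dot q$, where $q_k$ is a coordinate of $q$, lie in a finite-dimensional space of exponential polynomials independent of $N$ and $\eta$. So they solve one fixed linear differential equation with constant coefficients, of order $n$ say.

A nonzero solution $y$ of that equation has at most $C$ zeros in $[0,t_f]$. Indeed, suppose it has $n$ zeros in an interval of length $\ell\le1$. Rolle's theorem gives $\max|y^{(k)}|\le\ell\max|y^{(n)}|$ there for all $k<n$. The equation then gives $\max|y^{(n)}|\le C\ell\max|y^{(n)}|$, which forces $y\equiv0$ if $C\ell<1$.

After removing at most $C$ points from $[0,t_f]$, we are therefore left with intervals on which $q\ne0$ and each coordinate of $q/\|q\|$ is monotone. Both remaining claims follow.
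\end{proof}

We will round this solution by replacing its direction with a path on the unit sphere that has nearly the same local means. Paths with a prescribed mean are the basic device of convex integration \cite{gromov}. We need one that moves slowly when the mean is close to the sphere. Write $\dir\mu=\mu/\|\mu\|$ and $\dir0=\ee$.

\begin{lemma}\label{l:arc}
Let $\|\mu\|\le1$, $e=\dir\mu$ and $\zeta=\sqrt{1-\|\mu\|}$. Let $n,n'$ be unit vectors with $1-e^\top n\le6\zeta^2$ and $1-e^\top n'\le6\zeta^2$. There is a Lipschitz path $v$ on the unit sphere, from $v(0)=n$ to $v(1)=n'$, with
$$\int_0^1v=\mu,\qquad\|v-e\|\le C\zeta,\qquad\|\dot v\|\le C\zeta.$$
\end{lemma}
\begin{proof}
Let $\beta,\beta'\in[0,\pi]$ be the angles from $e$ to $n,n'$. They are at most $C\zeta$. Put $\Delta(\omega)=1-(\sin\omega)/\omega$, with $\Delta(0)=0$. The path has three pieces, each on a great circle through $e$, which we describe by the signed angle from $e$.

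The first piece runs linearly through $\beta\to0\to-\beta\to0$, taking times $\frac1{24},\frac1{48},\frac1{48}$. The second runs through $0\to\omega\to-\omega\to0$ at constant speed in time $\frac56$. The third is the reverse of the first, with $n'$ in place of $n$. On each piece the angle is uniformly distributed over a symmetric interval. So the mean of the path is $\mu$ provided that
$$\tfrac1{12}\big(\Delta(\beta)+\Delta(\beta')\big)+\tfrac56\Delta(\omega)=\zeta^2.$$
Since $0\le\Delta(\beta)\le1-\cos\beta\le6\zeta^2$, and similarly for $\beta'$, the required value of $\Delta(\omega)$ lies in $[0,\frac65\zeta^2]$. As $\Delta(3\pi/2)>\frac65$, there is a solution $\omega\in[0,3\pi/2]$. On that interval $\Delta(\omega)\ge c\omega^2$, so $\omega\le C\zeta$.
\end{proof}

\begin{definition}\label{d:round}
Let $M=\lceil N^{2/3}\rceil$ and $M^{-2}\le\varepsilon\le1$. Given a solution $(u,\sigma)$ of Problem \ref{p:tilt}, construct $u^\varepsilon$ as follows.
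\begin{enumerate}
\item Set $(u_i',\sigma_i')=(1-\varepsilon)(u_i,\sigma_i)+\varepsilon(u_i^\circ,\sigma^\circ)$ and $\rho'=(1-\varepsilon)\rho+\varepsilon\sigma^\circ$.
\item Set $s_0=0$ and $s_i=s_{i-1}+w_i\sigma_i'$. On the cell $I_i=[s_{i-1},s_i)$, let $f=u_i'/\sigma_i'$.
\item Cut $[0,s_{N+1}]$ into blocks $D_1,\dots,D_M$ of equal length $\delta$, and put $D_0=D_1$, $D_{M+1}=D_M$. Let $\bar f_k$ be the mean of $f$ on $D_k$, and let
$$\mu_k=\tfrac13(\bar f_{k-1}+\bar f_k+\bar f_{k+1}).$$
\item On $D_k$, let $v$ be the rescaled path of Lemma \ref{l:arc} from $\dir\bar f_{k-1}$ to $\dir\bar f_k$ with mean $\mu_k$. Let $\bar v_i$ be the mean of $v$ on $I_i$.
\item Set $\chi_i=\max\{1-v(s)^\top\bar v_i:s=s_{i-1},s_i\}$ and
$$\sigma_i''=\max\{\sigma_i',\rho'/(1-\chi_i)\},\qquad u_i''=\sigma_i''\bar v_i.$$
\item Set $u^\varepsilon=u''+\E^+\E(u'-u'')$.
\end{enumerate}
\end{definition}
This uses no solver call, only linear algebra and one scalar equation per block.

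\begin{proposition}\label{pr:round}
There is a constant $\kappa\ge1$ with the following property. For large $N$ and all $\varepsilon\in[M^{-2},1]$, the control $u^\varepsilon$ is well defined, meets the terminal constraint, and has cost at most $J^*+C\varepsilon$. If $\varepsilon\ge\kappa M^{-2}$, it satisfies LCvx along every edge. In particular, $J_N\le J^*+CN^{-4/3}$.
\end{proposition}
\begin{proof}
See Appendix A.\renewcommand{\qedsymbol}{}
\end{proof}

Next we identify the problems for which rounding is unnecessary.
\begin{definition}
Problem \ref{p:relax} is regular if, for each of its multipliers, the primer has no zero in $[0,t_f]$.
\end{definition}

\begin{proposition}\label{pr:regular}
If Problem \ref{p:relax} is regular, then for large $N$ Problem \ref{p:soc} is lossless and $J_N\le J^*+Ch^2$.
\end{proposition}
\begin{proof}
Let $V$ and $V_N$ be the value functions of Problems \ref{p:relax} and \ref{p:soc}. By controllability, Assumption \ref{a:main} persists for $b$ near $b_0$. For each such $b$, Lemma \ref{l:disc}.3 and Propositions \ref{pr:relax} and \ref{pr:round} give $V_N(b)\to V(b)$. For large $N$, $V_N$ is finite at the corners of a fixed small simplex around $b_0$, and hence on that simplex.

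We use the following fact \cite[Theorem 24.5]{rock}: if finite convex functions converge pointwise to a finite limit on an open convex set, then their subdifferentials at a point eventually lie within any given distance of that of the limit. Thus Problem \ref{p:soc} has multipliers, and they approach the compact set $-\partial V(b_0)$. For large $N$ they are bounded and, by regularity, satisfy $\|\Phi(t)^\top\eta\|\ge c$ on $[0,t_f]$. Lemma \ref{l:disc}.1 gives $\gamma\ge c$ and $\theta\le Ch$. So Theorem \ref{t:soc} applies, and $J_N=V_N(b_0)$.

For such a multiplier, $\Lag_\eta$ has a minimizer under \eqref{eq:vertex} with $u_i=\sigma_ie_i$. Replace $\sigma_i$ by $\max\{\sigma_i,\rho/(1-\theta^2/2)\}$, which is at most $R$ for large $N$, and rescale $u_i$ accordingly. This changes $\Lag_\eta$ by $O(h^2)$. Both $u_j$ and $u_{j+1}$ now lie in the half-space $e_j^\top u\ge\rho$, so LCvx holds along every edge. Comparing \eqref{eq:dual} for Problem \ref{p:soc} and for the vertex relaxation gives $J_N\le J_N^{\rm v}+Ch^2$. Lemma \ref{l:disc}.3 completes the proof.
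\end{proof}

Regularity fails if $0$ is a multiplier. This is the long-horizon case of \cite{luo}, whose discrete counterpart is excluded in \cite{kiami}. Apart from that case, it fails only on a null set of data.

\begin{proposition}\label{pr:generic}
Let $(A_c,B_c)$ be controllable with $\operatorname{rank}B_c\ge2$, and consider the terminal costs $m(x)+a^\top x$. For almost every $(x_{\rm init},a)\in\R^{2n_x}$, the primer of every nonzero multiplier of Problem \ref{p:relax} has no zero in $[0,t_f]$. If $G=0$ fixes the final state, this holds for $a=0$ and almost every $x_{\rm init}$.
\end{proposition}
\begin{proof}
See Appendix B.\renewcommand{\qedsymbol}{}
\end{proof}

Algorithm \ref{alg} combines these results. It tests edges with Lemma \ref{l:edge}. On a coarse grid, it skips any $\varepsilon$ for which $u^\varepsilon$ is undefined, and it reports failure if one of the programs is infeasible.

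\begin{algorithm}[t]
\caption{LCvx along Every Edge}\label{alg}
\begin{algorithmic}[1]
\Require the data of Problem \ref{p:orig} and $N$
\State solve Problem \ref{p:soc} (or Problem \ref{p:sdp}, if $l(\sqrt y)$ is convex)
\If{the solution is tight}
\State \Return its control $u$
\EndIf
\State solve \eqref{eq:slater} and Problem \ref{p:tilt}
\For{$\varepsilon=M^{-2},2M^{-2},4M^{-2},\dots$ up to $1$}
\State construct $u^\varepsilon$ by Definition \ref{d:round}
\If{LCvx holds along every edge}
\State \Return $u^\varepsilon$
\EndIf
\EndFor
\State report failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Algorithm \ref{alg} makes at most three solver calls.
\begin{enumerate}
\item For every $N$, any control it returns violates LCvx along no edge and meets the terminal constraint under the unperturbed dynamics. A control returned after the first call is a global minimizer of Problem \ref{p:foh}.
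\item Under Assumption \ref{a:main}, for all large $N$ it returns a control of cost at most $J^*+CN^{-4/3}$.
\item If in addition Problem \ref{p:relax} is regular, then for all large $N$ it returns a global minimizer after one call, and the cost is at most $J^*+CN^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a control returned after the first call, part 1 is Proposition \ref{pr:relax} or Theorem \ref{t:sdp}. Any other returned control has passed the edge test. Its final state is that of $u'$, which satisfies $G=0$ because $G$ is affine.

For part 2, Proposition \ref{pr:round} and Lemma \ref{l:disc} show that all three programs are feasible for large $N$. If the first solution is tight, its cost is $J_N\le J^*+CN^{-4/3}$. Otherwise, by Proposition \ref{pr:round}, the loop stops at some $\varepsilon\le2\kappa M^{-2}$, and the cost is at most $J^*+C\varepsilon$.

Part 3 follows from Proposition \ref{pr:regular} and Theorem \ref{t:sdp}.
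\end{proof}

Since $J^*\le J_N$, part 2 also bounds the optimality gap in Problem \ref{p:foh}. On any grid, the value of the first program is a computable lower bound on $J_N$.

\section{Results}
We illustrate the theory with two examples that can be analyzed by hand. Take the planar double integrator with $t_f=1$, $x_{\rm init}=0$, $\rho=1$, $R=2$, $l(\sigma)=\sigma$ and no terminal constraint. Order the state as position and velocity, and let
$$m(x)=-\eta^\top x,\qquad\eta=(-\ee,(1-t_0)\ee).$$
Assumption \ref{a:main} holds. The only multiplier is $\eta$, with primer $p(t)=(t-t_0)\ee$. The discrete objective is $\sum_iw_i(\sigma_i-p_i^\top u_i)$, and $p_i=p(t_i)$ at interior vertices.

The first example measures what is lost by imposing \eqref{eq:kiami}.
\begin{proposition}
Let $t_0=-\frac12$. For every $N$, Algorithm \ref{alg} attains $J_N$ in one call. For large $N$ and every $\tilde\rho\in[1,2)$, the vertex relaxation with the added constraints $\sigma_i\ge\tilde\rho$ and \eqref{eq:kiami} has value at least $J_N+c/N$.
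\end{proposition}
\begin{proof}
Theorem \ref{t:soc} applies with $\theta=0$. Each term of the objective is minimized by $u_i=\ee$ if $t_i\le\frac12$, and by $u_i=2\ee$ otherwise. This control satisfies every edge, so it attains $J_N$.

Take a feasible point of the constrained program and put $y_i=\ee^\top u_i\le\sigma_i$. Each term $\sigma_i-p_i^\top u_i$ is at least its minimum. At an interior vertex $t_i=\frac12-r$ with $r\ge0$, the excess is at least $r(\sigma_i-1)$. At the mirror vertex $t_k=\frac12+r$, it is at least $r(2-y_k)$.

If $\tilde\rho\ge1+h$, the first bound gives a total excess of at least $ch$. Otherwise \eqref{eq:kiami} bounds each increment by $4\sqrt h$. For $r\le\sqrt h/16$ we then have $y_k-y_i\le\frac12$, so the two excesses add up to at least $r/2$. Summing over these pairs with weight $h$ again gives $ch$.
\end{proof}

The second example shows that the exponent in Theorem \ref{t:main}.2 is optimal for all methods, and that regularity cannot be dropped from Proposition \ref{pr:regular}.
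\begin{proposition}
Let $t_0=\frac12$. For large $N$, every piecewise linear control that satisfies LCvx along every edge has integral cost, and hence trapezoidal cost, at least $J^*+cN^{-4/3}$. Moreover, Problem \ref{p:soc} is not lossless.
\end{proposition}
\begin{proof}
Here $\|p\|\le\frac12$ and $J^*=\int(1-\|p\|)$. Let $\phi(t)$ be the angle between $u(t)$ and $p(t)$. Since $1\le\|u\|\le2$, the integral cost exceeds $J^*$ by at least
\begin{equation}\label{eq:excess}
\int_0^1\Big(\tfrac16(\|u\|^2-1)+\|p\|(1-\cos\phi)\Big)dt.
\end{equation}
Put $r=h^{2/3}$, and consider the two intervals where $r\le|t-\frac12|\le2r$. If $\phi\ge\pi/4$ throughout one of them, then \eqref{eq:excess} is at least $cr^2=ch^{4/3}$.

Otherwise $\ee^\top u$ changes by at least $\sqrt2$ over at most $4r/h+2$ edges. The Cauchy--Schwarz inequality gives $\sum_j\|u_{j+1}-u_j\|^2\ge ch/r$. On edge $j$, the mean of $\|u\|^2-1$ equals its nonnegative midpoint value plus $\|u_{j+1}-u_j\|^2/12$. So \eqref{eq:excess} is at least $ch^2/r=ch^{4/3}$.

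Finally, average a solution of Problem \ref{p:soc} with its reflection in the line $\R\ee$. This gives a solution whose control lies on that line. If it were tight, it would solve Problem \ref{p:foh} and could not change sign. Then \eqref{eq:excess} would be at least $\frac14$, contradicting $J_N\to J^*$.
\end{proof}

\section{Conclusion}
The slack variable of LCvx convexifies the exact edge constraint as well as the vertex constraint. On fine grids, this and a rounding step reduce the guarantee of $2n_x+2$ violated edges to none, and a logarithmic number of solver calls to at most three. For regular problems, one call finds the global optimum of the nonconvex piecewise linear problem. Without regularity, the cost converges at the best possible worst-case rate $N^{-4/3}$.

We have not computed the grid threshold in Theorem \ref{t:main} explicitly, although success is easy to check on any given grid. Explicit thresholds, state constraints and exact solution of nonregular problems remain open.

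\appendix

\subsection{Proof of Proposition \ref{pr:round}}
\begin{proof}
Cells have length between $\rho h/2$ and $Rh$, while $ch^{2/3}\le\delta\le Ch^{2/3}$. For large $N$, each cell therefore meets at most two blocks, and each block meets at most $C\delta/h$ cells. Also $\|f\|\le1$, and $\|f-d_i\|\le C\varepsilon$ on $I_i$. Put $\zeta_k=\sqrt{1-\|\mu_k\|}\le1$.

\emph{The path exists.} Fix $k$ and let $e=\dir\mu_k$. The numbers $1-e^\top\bar f_j$, for $j=k-1,k,k+1$, are nonnegative and sum to $3\zeta_k^2$. Considering separately the two signs of $e^\top\dir\bar f_j$, we get
$$1-e^\top\dir\bar f_j\le2(1-e^\top\bar f_j)\le6\zeta_k^2.$$
So Lemma \ref{l:arc} applies. The resulting $v$ is continuous, and on $D_k$ it satisfies $\|v-e\|\le C\zeta_k$ and $\|\dot v\|\le C\zeta_k/\delta$. Since $\|f-e\|^2\le2(1-e^\top f)$, we also have
\begin{equation}\label{eq:mean}
\frac1\delta\int_{D_j}\|f-e\|\le\sqrt6\,\zeta_k,\qquad|j-k|\le1.
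\end{equation}

\emph{The sum of the $\zeta_k$.} Consider the cells that meet $D_{k-1}\cup D_k\cup D_{k+1}$. Let $o_k=1$ if one of them has $\|d_i\|<1$. Otherwise let $o_k$ be the diameter of the set of their vectors $d_i$. Each cell is considered for at most four values of $k$, so Lemma \ref{l:bv} gives $\sum_ko_k\le C$. In the second case, any one of these vectors $d_i$ gives
$$\zeta_k^2\le1-d_i^\top\mu_k\le\tfrac12o_k^2+C\varepsilon.$$
In both cases $\zeta_k\le o_k+C\sqrt\varepsilon$. As $\varepsilon\ge M^{-2}$,
\begin{equation}\label{eq:Q}
Q:=\delta^2\sum_k\zeta_k\le\frac{C(1+M\sqrt\varepsilon)}{M^2}\le\frac{C\sqrt\varepsilon}{M}.
\end{equation}

\emph{The change of radius.} For unit vectors, $1-v^\top v'=\frac12\|v-v'\|^2$. The speed bound thus gives
$$0\le\chi_i\le C(h/\delta)^2\max\{\zeta_k^2:D_k\cap I_i\ne\emptyset\}.$$
In particular $\chi_i\le Ch^{2/3}\le\frac12$ for large $N$, so $u^\varepsilon$ is well defined. Since $\rho'\le\sigma_i'$, we have $0\le\sigma_i''-\sigma_i'\le2R\chi_i$. Using $h^2\le C\delta^3$, we obtain
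\begin{equation}\label{eq:radius}
\sum_iw_i(\sigma_i''-\sigma_i')\le\frac{Ch^2}{\delta}\sum_k\zeta_k^2\le CQ.
\end{equation}

\emph{The change of final state.} Let $F(s)=\int_0^s(v-f)$. By the definition of $\mu_k$, the block integrals telescope:
$$F(k\delta)=\tfrac\delta3(\bar f_{k+1}-\bar f_k),\qquad0\le k\le M.$$
Hence $F(s_{N+1})=0$. By \eqref{eq:mean} and the bound on $v-e$, we also have $\|F\|\le C\delta\zeta_k$ on $D_k$. Summation by parts gives
\begin{align*}
\sum_iw_iK_i(\sigma_i'\bar v_i-u_i')&=\sum_iK_i\big(F(s_i)-F(s_{i-1})\big)\\
&=\sum_{i=1}^N(K_i-K_{i+1})F(s_i).
\end{align*}
Here $\|K_i-K_{i+1}\|\le Ch$, and each block contains at most $C\delta/h$ of the points $s_i$. So the sum has norm at most $CQ$. With \eqref{eq:radius}, this gives $\|\E(u''-u')\|\le CQ$. By Lemma \ref{l:disc}.1,
\begin{equation}\label{eq:corr}
\max_i\|u_i^\varepsilon-u_i''\|\le CQ.
\end{equation}

\emph{The cost.} The controls $u^\varepsilon$ and $u'$ have the same final state, which satisfies $G=0$. By convexity and Lemma \ref{l:bv}, $(u',\sigma')$ costs at most $J^*+C\varepsilon$ in the vertex relaxation. We have $\|u_i^\varepsilon\|\le\sigma_i''+CQ$, and $l$ is nondecreasing and locally Lipschitz. By \eqref{eq:radius}, the cost of $u^\varepsilon$ is larger by at most $CQ$. By \eqref{eq:Q}, $Q\le C\varepsilon$.

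\emph{The edges.} By step 5 of Definition \ref{d:round}, both $u_j''$ and $u_{j+1}''$ lie in the half-space $v(s_j)^\top u\ge\rho'$, and $\rho'\ge\rho+c\varepsilon$. Moreover $\sigma_i'\le R-c\varepsilon$, and for large $N$,
$$\frac{\rho'}{1-\chi_i}\le\frac{\sigma^\circ}{1-Ch^{2/3}}\le R-c.$$
The interpolant of $u''$ therefore satisfies
$$\rho+c\varepsilon\le\|u''(t)\|\le R-c\varepsilon\quad\text{on }[0,t_f].$$
If $\varepsilon\ge\kappa M^{-2}$, then \eqref{eq:Q} bounds the correction \eqref{eq:corr} by $C\varepsilon/\sqrt\kappa$. This is less than $c\varepsilon$ for a large enough constant $\kappa$, so LCvx holds along every edge. Taking $\varepsilon=\kappa M^{-2}$ gives the bound on $J_N$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:generic}}
\begin{proof}
Write $p_\eta=\Phi^\top\eta$, and let $Z$ be the set of $\eta\ne0$ for which $p_\eta$ has a zero in $[0,t_f]$. The set $Z\cup\{0\}$ is closed. Define
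$$\psi(r)=\max_{\rho\le\sigma\le R}\{r\sigma-l(\sigma)\},\quad H(\eta)=\int_0^{t_f}\psi(\|p_\eta\|)\,dt.$$
Then $H$ is finite and convex, and $\inf\Lag_\eta=-H(\eta)$ for Problem \ref{p:relax}.

For $\eta\in Z$, the analytic function $\|p_\eta\|^2$ has a zero but, by controllability, is not identically zero. So it takes each value finitely often on $[0,t_f]$. Since $\psi$ has only countably many points of nondifferentiability, the integrand is differentiable at $\eta$ for almost every $t$. By dominated convergence, $H$ is differentiable at each point of $Z$. By convexity, $\nabla H$ is continuous on $Z$.

\emph{Countably many hypersurfaces cover $Z$.} For $k\ge1$, let $Z_k$ be the set of pairs $(t,\eta)$ such that $t\in[0,t_f]$ is a zero of $p_\eta$ of order exactly $k$. Fix $(t_*,\eta_*)\in Z_k$. Apply the implicit function theorem to a coordinate of $p_\eta^{(k-1)}(t)$ whose time derivative is nonzero there. It gives a smooth function $T$ such that $t=T(\eta)$ for all nearby pairs in $Z_k$.

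Since $\operatorname{rank}B_c\ge2$, there is $v\perp\dot p_{\eta_*}(t_*)$ with $B_cv\ne0$. The function $\eta\mapsto v^\top p_\eta(T(\eta))$ vanishes for all those pairs, and its gradient at $\eta_*$ is $\Phi(t_*)v\ne0$. Let $\Sigma$ be its zero set in a small closed ball about $\eta_*$ that excludes $0$. The normalized gradient $\nu$ is Lipschitz on $\Sigma$, and Taylor's theorem gives
$$|\nu(\eta)^\top(\eta'-\eta)|\le C_\Sigma\|\eta'-\eta\|^2,\qquad\eta,\eta'\in\Sigma.$$
Each $Z_k$ is covered by countably many of these neighborhoods. Hence countably many sets $\Sigma$ cover $Z$.

\emph{The set $Y=\{\eta+\nabla H(\eta):\eta\in Z\}$ is null.} On the compact set $Z\cap\Sigma$, define $Y_r(\eta)=\eta+\nabla H(\eta)+r\nu(\eta)$. For $|r|,|r'|\le1/(4C_\Sigma)$, monotonicity of $\nabla H$ gives
$$\big(Y_r(\eta)-Y_{r'}(\eta')\big)^\top(\eta-\eta')\ge\tfrac12\|\eta-\eta'\|^2.$$
Thus each $Y_r$ has a Lipschitz inverse on its image. Also, $Y_r(\eta)=Y_{r'}(\eta')$ forces $\eta=\eta'$ and then $r=r'$. The images are therefore uncountably many disjoint compact sets, so one of them is null. The Lipschitz map $y\mapsto y-r\nu(Y_r^{-1}(y))$ sends that one onto the image of $Y_0$, which is thus null too. Taking the union over $\Sigma$ proves the claim.

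\emph{The exceptional data form a null set.} Let $\bar m$ equal $m$ on $\{G=0\}$ and $+\infty$ elsewhere, and let $\bar m^*$ be its conjugate. Suppose $\eta\in Z$ is a multiplier for the data $(b_0,a)$. It maximizes \eqref{eq:dual}, so it minimizes
$$\bar m^*(-\eta-a)+\eta^\top b_0+H(\eta).$$
Since $H$ is finite everywhere, the sum rule shows that $\xi=b_0+\nabla H(\eta)$ satisfies $-\eta-a\in\partial\bar m(\xi)$. Put $y=\eta+\nabla H(\eta)\in Y$ and $y'=\xi-\eta-a$. Then
$$\eta=(I+\partial H)^{-1}(y),\qquad\xi=(I+\partial\bar m)^{-1}(y').$$
Both resolvents are everywhere defined and $1$-Lipschitz \cite{minty}, \cite[Section 31]{rock}. Hence
$$(b_0,a)=(\xi+\eta-y,\ \xi-\eta-y')$$
lies in the image of the null set $Y\times\R^{n_x}$ under a fixed Lipschitz map of $\R^{2n_x}$. That image is null. As $x_{\rm init}\mapsto b_0$ is linear and invertible, the first assertion follows.

If the final state is fixed, the multipliers do not depend on $a$. The second assertion then follows from Fubini's theorem.
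\end{proof}

\end{document}
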